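\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1. }}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}

\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cO}{{\cal O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{{\textstyle\frac12}}

\title{Optimal Truncation of the Power Series Solution\\ of Finite Horizon Stochastic HJB Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krener showed that the HJB equation of a finite horizon stochastic optimal control problem has a formal power series solution if the noise vanishes at the equilibrium. We find how accurate this series is. We assume data that are analytic near the equilibrium, Lipschitz dynamics, and nonnegative costs of polynomial growth that are coercive in the control. The noise may be degenerate and may depend on the control. The answer involves one number $\Sigma$, the time integral of the squared growth rate of the switched system generated by the closed loop noise matrices. The term of degree $d$ is at most $\exp(\Sigma d^2/2+o(d^2))|x|^d$. If $\Sigma>0$, $\eps>0$ and $L=\log(1/|x|)$ is large, then truncation at degree $L/\Sigma$ gives the true optimal cost to within $\exp(-(1-\eps)L^2/(2\Sigma))$. A polynomial feedback of half that degree, with a linear fallback, is optimal to the same accuracy. These rates are exact if in addition the closed loop noise matrices are constant or the closed loop linearization is irreducible. Then the series diverges at the full rate after almost every perturbation in an explicit two parameter family. Moreover no method that uses only the data near the equilibrium can guarantee a better constant in the exponent, either for the cost or for the control.
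\end{abstract}

\section{Finite Horizon Regulator with Vanishing Noise}

We wish to regulate a nonlinear Ito system over a fixed time interval, that is, to minimize
\[
J(t,x,u)=\E\left\{\int_t^T l(s,X,u)\,ds+\pi_T(X(T))\right\}
\]
subject to
\[
dX=f(s,X,u)\,ds+\sum_{k=1}^r\gamma_k(s,X,u)\,dw_k,\qquad X(t)=x .
\]
Here $X\in\RR^n$, $u\in\RR^m$ and $w_1,\ldots,w_r$ are independent Brownian motions with augmented filtration $\cF_s$. A control is any progressively measurable process with $\E\int|u|^2ds<\infty$. The optimal cost $\pi(t,x)$ is the infimum of $J(t,x,u)$ over all controls.

We write $z=(x,u)$ and assume the following throughout.
\begin{itemize}
\item The data $f,\gamma_k,l,\pi_T$ are continuous, and $f,\gamma_k$ are Lipschitz in $z$, uniformly for $0\le t\le T$.
\item The costs have at most polynomial growth, $\pi_T\ge0$, and $l\ge c_0|u|^2$ for some $c_0>0$.
\item On a fixed complex neighborhood of $z=0$ the data extend to bounded continuous functions that are holomorphic in $z$, with
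\begin{align*}
f&=F(t)x+G(t)u+O(z)^2, & l&=\half z'H(t)z+O(z)^3,\\
\gamma_k&=C_k(t)x+D_k(t)u+O(z)^2, & \pi_T&=\half x'P_Tx+O(x)^3,
\end{align*}
where $z'Hz=x'Qx+2x'Su+u'Ru$.
\end{itemize}

The Hamilton-Jacobi-Bellman (HJB) equation is
\begin{equation}\label{hjb}
0=\partial_t\pi+\min_u\Big\{l+f'\,\nabla\pi+\half\sum_k\gamma_k'\,\nabla^2\pi\,\gamma_k\Big\},
\qquad \pi(T,x)=\pi_T(x).
\end{equation}
Krener \cite{Kr18} observed that it has a regular singular point at $x=0$. He extended the method of Al'brekht \cite{Al61} to compute formal series
\[
\half x'P(t)x+\pi^{[3]}(t,x)+\pi^{[4]}(t,x)+\ldots,\qquad
K(t)x+\kappa^{[2]}(t,x)+\kappa^{[3]}(t,x)+\ldots
\]
for the solution and the minimizer. The superscript $[d]$ marks a homogeneous polynomial of degree $d$ in $x$. The leading terms come from the stochastic differential Riccati equation (SDRE), which we take in the form given in \cite[Chapter 6]{YZ99},
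\begin{align*}
0&=\dot P+PF+F'P+Q+\sum_kC_k'PC_k-K'\hat RK,\qquad P(T)=P_T,\\
K&=-\hat R^{-1}\Big(G'P+S'+\sum_kD_k'PC_k\Big),\qquad \hat R=R+\sum_kD_k'PD_k .
\end{align*}
Since $\half z'Hz\ge c_0|u|^2$ and $P_T\ge0$, it has a solution $P\ge0$ on $[0,T]$. Each later term of the cost solves a linear ordinary differential equation, so the computation never stops. Let $A=F+GK$ and $B_k=C_k+D_kK$. The closed loop linearization is
\begin{equation}\label{lin}
d\bar X=A(s)\bar X\,ds+\sum_kB_k(s)\bar X\,dw_k .
\end{equation}
We denote its generator by $\cL$ and its transition matrix by $\Phi(s,t)$.

Without noise such series converge near the origin to the optimal cost and feedback. See \cite{Al61,Lu69} for the infinite horizon, \cite{Wi77} for the finite horizon and \cite{CK26} for recent computations in high dimension. With noise the computation in \cite{Kr18}, like its discrete time version \cite{Kr19}, is formal. The usual verification argument needs a smooth solution of (\ref{hjb}), and this degenerate, fully nonlinear equation is not known to have one. So a user of the method faces several questions. Does the series describe the true optimal cost? Does it converge? At what degree should one stop? Could some other use of the same data do better?

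The answers depend on one number. Freeze $t$ and consider the deterministic switched system
\[
\frac{dY_h}{d\tau}=\sum_kh_k(\tau)B_k(t)\,Y_h,\qquad Y_h(0)=I,
\]
where $h$ is measurable with values in the Euclidean unit ball of $\RR^r$. Define
\begin{equation}\label{sigma}
\sigma(t)=\lim_{\tau\to\infty}\frac1\tau\log\sup_h\|Y_h(\tau)\|,\qquad
\Sigma(t)=\int_t^T\sigma(s)^2\,ds .
\end{equation}
Then $\sigma\ge0$, and $e^{\sigma(t)}$ is the joint spectral radius \cite{RS60} of the compact set of all $Y_h(1)$. The joint spectral radius is continuous in the Hausdorff metric \cite{Wr02}, so $\sigma$ is continuous. If $r=1$ then $\sigma(t)$ is the largest of the numbers $|{\rm Re}\,\lambda|$ over the eigenvalues $\lambda$ of $B_1(t)$.

We truncate the cost at degree $N$ and the feedback at half that degree,
\[
\pi_N=\half x'Px+\sum_{3\le d\le N}\pi^{[d]},\qquad
\kappa_N=Kx+\sum_{2\le d\le N/2}\kappa^{[d]} .
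\]
Given $\eps>0$, let $u_N$ be the control that applies $\kappa_N(s,X(s))$ until the first time that
\[
|X(s)|\ge r_N(s)=\exp\big(-\half N(\Sigma(s)+\eps)\big)
\]
and applies $K(s)X(s)$ from then on.

\begin{theorem}\label{T1}
For every $\eps>0$ there is an $N_\eps$ such that for $N\ge N_\eps$, $0\le t\le T$ and $|x|\le1$, each of
\[
|\pi^{[N+1]}(t,x)|,\qquad|\pi(t,x)-\pi_N(t,x)|,\qquad J(t,x,u_N)-\pi(t,x)
\]
is at most $\exp\big((\half\Sigma(t)+\eps)N^2\big)\,|x|^{N+1}$.
\end{theorem}

In particular the formal series is the asymptotic expansion of the optimal cost. Let $L=\log(1/|x|)$. If $\Sigma(t)>0$ and $x$ is small then the choice $N=\lfloor L/\Sigma(t)\rfloor$ makes all three quantities at most
\begin{equation}\label{best}
\exp\left(-\Big(1-\frac{2\eps}{\Sigma(t)}\Big)\frac{L^2}{2\Sigma(t)}\right).
\end{equation}
If $\Sigma(t)=0$ then $N=\lfloor L/(2\eps)\rfloor$ makes them at most $\exp(-L^2/(4\eps))$.

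We call (\ref{lin}) {\it irreducible} if $\PP\{\zeta'\Phi(s_2,s_1)y\ne0\}>0$ for all $s_1<s_2$ and all nonzero $y,\zeta\in\RR^n$. Our lower bounds need the following hypothesis.
\begin{itemize}
\item[(H)] Either the matrices $B_k$ do not depend on time or (\ref{lin}) is irreducible.
\end{itemize}
The first alternative holds for time invariant problems with $D_k=0$, and for time invariant problems where $P_T$ is a stationary solution of SDRE. The second holds if $n=1$, or more generally if for a dense set of times the $B_k(t)$ have no common nontrivial invariant subspace (Lemma \ref{irr}).

\begin{theorem}\label{T2}
Assume (H). Near the origin replace $f$, $l$, $\pi_T$ by
\[
f-\beta|x|^2x,\qquad l+\beta|x|^2x'P(t)x,\qquad\pi_T+\alpha|x|^4 .
\]
This does not change $P$, $K$ or $\Sigma$. For almost every $(\alpha,\beta)\in(0,\infty)^2$ the terms of the new series satisfy
\[
\lim_{d\to\infty,\ d\ {\rm even}}\ \frac{1}{d^2}\log|\pi^{[d]}(t,x)|=\frac{\Sigma(t)}2
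\]
at almost every $(t,x)$ with $\Sigma(t)>0$. The series diverges at all these points.
\end{theorem}

The next theorem shows that the error (\ref{best}) cannot be blamed on the use of power series. It needs no genericity, and it applies even when the series terminates.

\begin{theorem}\label{T3}
Assume (H), fix $t$ with $\Sigma(t)>0$ and let $\eps>0$. There are a nonempty open cone $\cO\subset\RR^n$ and Lagrangians $l^+,l^-\ge l$ with the following properties. The differences $l^\pm-l$ are smooth, bounded, and zero for $x$ near $0$. Let $J^\pm,\pi^\pm$ belong to $l^\pm$ and let $\tilde\pi$ belong to $\tilde l=\half(l^++l^-)$, with the dynamics and terminal cost unchanged. Then for all sufficiently small $x\in\cO$ and every control $u$, both
\[
\tilde\pi(t,x)-\pi(t,x)\qquad\mbox{and}\qquad\max_\pm\big(J^\pm(t,x,u)-\pi^\pm(t,x)\big)
\]
are at least $\exp\big(-(1+\eps)L^2/(2\Sigma(t))\big)$. In the irreducible case $\cO=\RR^n\setminus\{0\}$.
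\end{theorem}

These problems have the same data near the origin. A method that uses only the Taylor coefficients of the data, even all of them, returns the same cost and the same control for each. This includes every resummation of the series. So under (H), and when $\Sigma(t)>0$, no such method can guarantee a better constant than the $1/(2\Sigma(t))$ that plain truncation attains. We do not determine the exact rates when $\Sigma(t)=0$ or when (H) fails.

Several of the ideas below have a history. Series with coefficients of size $e^{cd^2}$ are called $q$-Gevrey, and remainders like (\ref{best}) are familiar for $q$-difference equations \cite{Zh99}. The growth of high moments of linear Ito equations, and its relation to large deviations and to an associated control system, is studied in \cite{AOP86,BS88}. For deterministic problems it is known that the excess cost of a polynomial feedback is of about twice its degree \cite{BKP19}. A divergent series for a particular scalar HJB equation from finance appears in \cite{BCW12}. We know of no earlier sharp bound for the terms or the remainder of Krener's finite horizon series, and of no result like Theorem \ref{T3}.

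In the proofs $c$ and $C$ are positive constants that may change from line to line. They may depend on $\eps$ but not on the degree, the initial state or the control.

\section{Simple Examples}

The two rates can be seen in a problem where the control plays no part. Take $dX=\sigma X\,dw$, $l=u^2$ and $\pi_T=x^2/(1+x^2)$. Then $\Sigma(t)=\sigma^2(T-t)$ and for even $d$
\[
\pi^{[d]}(t,x)=(-1)^{d/2-1}e^{\Sigma(t)d(d-1)/2}x^d .
\]
The smallest of these terms has degree about $L/\Sigma$ and size about $e^{-L^2/(2\Sigma)}$. On the other hand $\log|X(T)|$ is Gaussian with variance $\Sigma$. So $e^{-L^2/(2\Sigma)}$ is also, roughly, the probability that the state ends far from the origin.

With several noises, eigenvalues no longer determine $\sigma$. Let
\[
B_1=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad
B_2=\begin{bmatrix}0&0&0\\1&0&0\\0&-1&0\end{bmatrix}.
\]
Every linear combination of this classical pair is nilpotent. But the trace of $e^{sB_1}e^{sB_2}$ is $3-s^4/4$, so for $s=3$ this product has an eigenvalue outside the unit circle. Hence $\sigma>0$.

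Some hypothesis like (H) is needed in Theorem \ref{T3}. Let $dX_i=b_i(s)X_i\,dw$ for $i=1,2$, where $b_1b_2\equiv0$ and $\int_0^Tb_i^2\,ds=1$. Then $\Sigma(0)=2$. But growth in one coordinate is never passed to the other. The state leaves a fixed ball with probability at most $e^{-(1-o(1))L^2/2}$, and this limits the effect of a bounded change of $l$ outside the ball. The following lemma is a convenient way to exclude such behavior.

\begin{lemma}\label{irr}
If (\ref{lin}) is not irreducible then it has a nonzero solution $\bar X$ such that, for each $s$ in some open interval, $\bar X(s)$ lies almost surely in a deterministic proper subspace that is invariant under all the $B_k(s)$.
\end{lemma}

\begin{proof}
Suppose $\zeta'\Phi(s_2,s_1)y=0$ almost surely. For $s_1<s<s_2$ let $\bar X(s)=\Phi(s,s_1)y$ and $Z(s)=\E\bar X(s)\bar X(s)'$. Since $\bar X(s)$ is orthogonal to the independent nonzero vector $\Phi(s_2,s)'\zeta$, the matrix $Z(s)$ is singular. If $Z(s)\eta=0$ then the nonnegative function $\eta'Z(\cdot)\eta$ has a minimum at $s$, so
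\[
0=\eta'\dot Z(s)\eta=\sum_k\eta'B_k(s)Z(s)B_k(s)'\eta .
\]
Hence the kernel of $Z(s)$ is invariant under each $B_k(s)'$, and the range of $Z(s)$ is the desired subspace.
\end{proof}

\section{Growth of the Higher Degree Terms}

We first isolate the linear part of (\ref{hjb}). Write the unknown as $\half x'Px+v$, and let $\xi$ and $\Xi$ stand for the gradient and Hessian of $v$. The quantity to be minimized is
\[
\cH(t,x,u,\xi,\Xi)=l+(Px+\xi)'f+\half\sum_k\gamma_k'(P+\Xi)\gamma_k .
\]
At the origin its gradient in $u$ is zero and its Hessian in $u$ is $\hat R>0$. By the implicit function theorem it has a critical point $U(t,x,\xi,\Xi)$ that is holomorphic and bounded on a polydisc independent of $t$, and $U(t,0,0,\Xi)=0$.

For small real $(x,\xi,\Xi)$ this critical point is the global minimizer. Indeed $\cH$ is strictly convex on a fixed ball $|u|\le u_0$ and its value at $U$ is small. Outside that ball
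\[
\cH\ge c_0|u|^2-C(|x|+|\xi|)|z|-C|\Xi||z|^2\ge\half c_0u_0^2 .
\]

We say that a monomial has type $(i,j)$ if it has degree $i+2$ in $(x,\xi)$ and degree $j$ in $(\xi,\Xi)$. Since $U=O(x,\xi)$, every monomial of the minimized $\cH$ has $i\ge0$. By SDRE those of type $(0,0)$ sum to $-\half x'\dot Px$. The derivatives of the minimized $\cH$ in $\xi$ and $\Xi$ are $f$ and $\half\sum\gamma_k\gamma_k'$ evaluated at $U$. So the monomials of type $(0,1)$ sum to $\xi'Ax+\half\sum x'B_k'\Xi B_kx$. Therefore (\ref{hjb}) becomes
\begin{equation}\label{veq}
(\partial_t+\cL)v+\cN(v)=0,
\end{equation}
where $\cN(v)$ is a convergent series in $(x,\nabla v,\nabla^2v)$ that contains only types with $i\ge1$ or $j\ge2$. By Cauchy's estimates the absolute values of its coefficients of type $(i,j)$ sum to at most $C^{i+j}$.

If we insert $\pi^{[d_1]},\ldots,\pi^{[d_j]}$ in a monomial of type $(i,j)$, the result has degree $d$ where
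\begin{equation}\label{deg}
d-2=i+(d_1-2)+\ldots+(d_j-2).
\end{equation}
So the part $\cN^{[d]}$ of degree $d$ involves only $\pi^{[3]},\ldots,\pi^{[d-1]}$. Krener's equation at degree $d$ is $(\partial_t+\cL)\pi^{[d]}+\cN^{[d]}=0$. With $\bar X=\Phi(\cdot,t)x$ its solution is
\begin{equation}\label{fk}
\pi^{[d]}(t,x)=\E\,\pi_T^{[d]}(\bar X(T))+\E\int_t^T\cN^{[d]}(s,\bar X(s))\,ds .
\end{equation}
The term $\kappa^{[d]}$ is the part of degree $d$ of $U(t,x,\nabla v,\nabla^2v)$. It involves only $\pi^{[3]},\ldots,\pi^{[d+1]}$.

If we estimated (\ref{fk}) through the coefficients of the polynomials we could lose a factor $C^d$ at each degree. These losses would multiply to $e^{Cd^2}$ and hide the constant we are looking for. We avoid them with a norm adapted to the noise, in the manner of \cite{RS60}.

\begin{lemma}\label{norm}
For every $\delta>0$ there is a family of norms $\nu(t,x)$ on $\RR^n$, smooth in $(t,x)$ for $x\ne0$, such that
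\[
\sum_k\big((\nabla\nu)'B_k(t)x\big)^2\le(\sigma(t)+\delta)^2\nu^2 .
\]
\end{lemma}

\begin{proof}
Let $B(t,h)=\sum h_kB_k(t)$. We need
\begin{equation}\label{nh}
(\nabla\nu)'B(t,h)x\le(\sigma(t)+\delta)\nu\qquad\mbox{for all unit vectors }h .
\end{equation}
Freeze the time at $a$ and let $\nu_0(x)=\sup_{h,\tau}e^{-(\sigma(a)+\delta/2)\tau}|Y_h(\tau)x|$. This is a norm, and it grows at rate at most $\sigma(a)+\delta/2$ along the switched system. So $(\nabla\nu_0)'B(a,h)x\le(\sigma(a)+\delta/2)\nu_0$ almost everywhere.

Average $\nu_0(Mx)$ over matrices $M$ with a smooth density supported near $I$. The result is a norm that is smooth for $x\ne0$. Since $MB(t,h)-B(a,h)M$ is small, it satisfies (\ref{nh}) for $t$ near $a$ if the support is small enough. The inequality (\ref{nh}) is preserved by convex combinations, so a partition of unity in $t$ completes the proof.
\end{proof}

Fix $\eps>0$. Let $\bar\sigma=\sigma+\delta$ and $\bar\Sigma(t)=\int_t^T\bar\sigma^2ds$, with $\delta$ so small that $\bar\Sigma\le\Sigma+\eps/2$. By homogeneity $\nu$ is comparable to $|x|$ and $(\partial_t+\cL)\nu\le C\nu$. Hence
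\[
(\partial_t+\cL)\nu^d\le\big(\half d(d-1)\bar\sigma^2+Cd\big)\nu^d .
\]
For a given $N$ define
\[
q(t,x)=N^{15}\exp\big(\half N\bar\Sigma(t)+c_1(T-t)\big)\,\nu(t,x),\qquad W_d=\nu^2q^{d-2}.
\]
For $3\le d\le N+1$ the function $W_d$ is $C^{1,2}$, and we have $d(d-1)\le(d-2)(N+4)$ and $d\le3(d-2)$. So we can fix $c_1>0$, independent of $N$, such that
\begin{equation}\label{super}
(\partial_t+\cL)W_d\le-(d-2)W_d,\qquad3\le d\le N+1 .
\end{equation}
If $p(t,x)$ is homogeneous of degree $d$ in $x$, let $\|p\|_N=\sup|p|/W_d$, the supremum being over all $t$ and all $x\neq0$. Let $v_N=\pi_N-\half x'Px$ and $U_N=U(t,x,\nabla v_N,\nabla^2v_N)$.

\begin{lemma}\label{series}
For all large $N$ we have $\sum_{d=3}^{N+1}\|\pi^{[d]}\|_N\le CN^{-15}$. On the set $q\le1$,
\begin{equation}\label{small}
|v_N|\le CN^{-15}\nu^2,\qquad
|\nabla v_N|+\nu|\nabla^2v_N|+|\kappa_N-Kx|\le CN^{-11}\nu,
\end{equation}
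\begin{equation}\label{resid}
|(\partial_t+\cL)v_N+\cN(v_N)|+|U_N-\kappa_N|^2\le CN^{-15}W_{N+1},
\end{equation}
and $|\pi_N-\pi_T|\le CN^{-15}W_{N+1}$ at $t=T$.
\end{lemma}

\begin{proof}
We use the Markov inequality of \cite{Wh74}. On a convex body of minimal width $\omega$, a polynomial of degree $d$ satisfies $\sup|\nabla p|\le4d^2\omega^{-1}\sup|p|$. Apply it twice on the unit ball of $\nu(t,\cdot)$ and use homogeneity. For $3\le d\le N+1$ this gives
\begin{equation}\label{markov}
\nu^{-1}|\nabla\pi^{[d]}|+|\nabla^2\pi^{[d]}|\le CN^4\|\pi^{[d]}\|_N\,q^{d-2}.
\end{equation}
Also $\nu\le N^{-15}q$. So by (\ref{deg}), inserting $\pi^{[d_1]},\ldots,\pi^{[d_j]}$ in the terms of type $(i,j)$ gives a polynomial of norm at most
\[
C^{i+j}N^{-15i}N^{4j}\,\|\pi^{[d_1]}\|_N\cdots\|\pi^{[d_j]}\|_N .
\]
Let $\Gamma_d=\|\pi^{[3]}\|_N+\ldots+\|\pi^{[d]}\|_N$ and $\Gamma_2=0$. If $N$ is large and $N^4\Gamma_d$ is small, then the norms of all the homogeneous parts of $\cN(\pi^{[3]}+\ldots+\pi^{[d]})$ sum to at most
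\begin{equation}\label{major}
\sum_{i\ge1\ {\rm or}\ j\ge2}C^{i+j}N^{-15i}(N^4\Gamma_d)^j\le C(N^{-15}+N^8\Gamma_d^2).
\end{equation}
In the same way $\sum_{d\ge3}\sup_x|\pi_T^{[d]}(x)|/W_d(T,x)\le CN^{-15}$.

By (\ref{super}), $\E W_d(s,\bar X(s))\le W_d(t,x)$ for $3\le d\le N+1$, with no constant in front. So (\ref{fk}) and (\ref{major}) give
\[
\Gamma_d\le C(N^{-15}+N^8\Gamma_{d-1}^2).
\]
For large $N$ it follows by induction that $\Gamma_d\le2CN^{-15}$ for all $d\le N+1$. Together with (\ref{markov}) this gives the bounds on $v_N$ in (\ref{small}).

The residual in (\ref{resid}) is the sum of the parts of $\cN(v_N)$ of degree $d>N$. For these degrees $W_d\le W_{N+1}$ on $q\le1$, so (\ref{major}) bounds it. The terminal error is bounded in the same way.

Apart from $Kx$, each monomial of $U$ has degree $i+1$ in $(x,\xi)$ and degree $j$ in $(\xi,\Xi)$, with $i\ge0$ and $i+j\ge1$. The same count shows that the part of $U_N$ of degree $d\ge2$ is at most $b_d\,\nu q^{d-1}$, where $\sum b_d\le CN^{-11}$. This part equals $\kappa^{[d]}$ if $d\le N-1$. Hence on $q\le1$ we have $|\kappa_N-Kx|\le CN^{-11}\nu$ and $|U_N-\kappa_N|\le CN^{-11}\nu q^{\lfloor N/2\rfloor}$. Since $2\lfloor N/2\rfloor\ge N-1$, this completes the proof of (\ref{resid}).
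\end{proof}

\section{Error of the Truncated Series}

We will compare $\pi_N$ with the optimal cost on the small set $q\le1$. For this we need a rough estimate on its boundary. This takes some care when the control enters the noise, because the controller can gamble on reaching distant states where the cost is far below its quadratic approximation.

Any controlled trajectory can be written as
\begin{equation}\label{pert}
dX=(AX+e_0)\,ds+\sum_k(B_kX+e_k)\,dw_k,
\end{equation}
where $e_0=f-AX$ and $e_k=\gamma_k-B_kX$. Let $e=(e_0,\ldots,e_r)$, $\bar X=\Phi(\cdot,t)x$ and $\bar u=K\bar X$.

\begin{lemma}\label{rough}
There is a $\rho_0>0$ such that for $|x|\le\rho_0$ and every control,
\begin{equation}\label{low}
J(t,x,u)\ge\half x'P(t)x-C|x|^{7/3}+c\,\E\int_t^T|e|^2ds .
\end{equation}
If $|x|\le1$, and either $u=KX$ or $|u-\bar u|\le2|x|^2$, then
\begin{equation}\label{up}
J(t,x,u)\le\half x'P(t)x+C|x|^3 .
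\end{equation}
The same bounds hold for the conditional cost to go from a stopping time.
\end{lemma}

\begin{proof}
Let $z=(X,u)$, $\bar z=(\bar X,\bar u)$ and $\Delta=\E\int|u-\bar u|^2ds$. The coefficients of the equations for $X$ and $\bar X$ differ by at most $C(|z-\bar z|+|\bar z|^2)$, and $|e|$ has the same bound. So Gronwall's inequality gives
\begin{equation}\label{gron}
\E\sup|X-\bar X|^2+\E\int|e|^2ds\le C(\Delta+|x|^4).
\end{equation}
For the controls in (\ref{up}) the same argument shows that $\sup|z-\bar z|=O(x)^2$ in every $L^p$, $p<\infty$. The quadratic part of the cost of $\bar z$ is $\half x'Px$, and the costs have polynomial growth. This proves (\ref{up}).

We turn to (\ref{low}). For $x=0$ it follows from (\ref{gron}) and $l\ge c_0|u|^2$, so let $x\ne0$. Let $\tilde f,\tilde\gamma_k$ be the nonlinear parts of $f,\gamma_k$. They are at most $C\min(|z|,|z|^2)$. By SDRE the drift of $\bar X'PX$ is $-\bar z'Hz+\chi$, where
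\[
\chi=\bar X'P\tilde f+\sum_k\bar X'B_k'P\tilde\gamma_k .
\]
Hence
\begin{align*}
J-\half x'Px={}&\E\int_t^T\big(l(s,z)-\bar z'Hz+\half\bar z'H\bar z+\chi\big)\,ds\\
&+\E\big(\pi_T(X)-\bar X'P_TX+\half\bar X'P_T\bar X\big)\big|_{s=T}.
\end{align*}
Let $\eta=|x|^{1/3}$. Where $|z|\le\eta$ we expand $l$ and find that the integrand is at least
\[
\half(z-\bar z)'H(z-\bar z)-C\eta(|z|^2+|\bar z|^2).
\]
Where $|z|>\eta$ it is at least $c_0|u|^2+c_0|\bar u|^2-C|z||\bar z|$. There we also have $|z||\bar z|\le\eta|z|^2+\eta^{-5}|\bar z|^4$, because either $|\bar z|\le\eta|z|$ or $|\bar z|>\eta|z|>\eta^2$. So in both cases the integrand is at least
\[
c_0|u-\bar u|^2-C\eta(|z|^2+|\bar z|^2)-C\eta^{-5}|\bar z|^4 .
\]
Since $\pi_T\ge0$, the terminal term has the same bound with $X,\bar X$ in place of $z,\bar z$ and without the first summand. Using (\ref{gron}) we get
\[
J-\half x'Px\ge(c_0-C\eta)\Delta-C|x|^{7/3},
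\]
and (\ref{low}) follows for small $\rho_0$. For a stopping time $\theta$ we take $\bar X=\Phi(\cdot,\theta)X(\theta)$ and condition on $\cF_\theta$ throughout.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $N$ be large and write $W=W_{N+1}$. Then
\begin{equation}\label{Wsize}
W\le\exp\big(\half(\Sigma(t)+\eps/2)N^2+CN\log N\big)|x|^{N+1},\qquad
\nu|\nabla W|+\nu^2|\nabla^2W|\le CN^2W .
\end{equation}
The bound on $\pi^{[N+1]}$ follows from Lemma \ref{series}.

{\it Lower bound for every control.} On $q\le1$ let $\psi=\pi_N-N^{-4}W$. There $\nu\le N^{-15}$, and both $v_N$ and $v_N-N^{-4}W$ have $|\xi|/\nu+|\Xi|\le CN^{-2}$. Because $\cN$ contains only types with $i\ge1$ or $j\ge2$, its Lipschitz constant in the variables $(\xi/\nu,\Xi)$ is at most $CN^{-2}\nu^2$ in this range. Hence
\[
|\cN(v_N-N^{-4}W)-\cN(v_N)|\le CN^{-4}W .
\]
Recall that $U$ is the global minimizer. By (\ref{super}) and (\ref{resid}), for every $u\in\RR^m$,
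\[
\partial_t\psi+l+f'\nabla\psi+\half\sum_k\gamma_k'\nabla^2\psi\,\gamma_k\ge(N-1-C)N^{-4}W\ge0 .
\]
At $t=T$ we have $\psi\le\pi_T$. On $q=1$ we have $\psi\le\half x'Px-\half N^{-4}\nu^2$ and $|x|^{1/3}\le CN^{-5}$. So by (\ref{low}), $\psi$ is there below the cost to go of any control. Apply Ito's formula to $\psi$ up to the first time that $q=1$ or $s=T$. We obtain
\begin{equation}\label{lowb}
\pi\ge\pi_N-W\qquad\mbox{on }q\le1 .
\end{equation}

{\it Upper bound for $u_N$.} On $|x|=r_N(t)$ we have $e^{-\eps N/2}\le q\le1$. So Lemma \ref{series} applies on $|x|\le r_N(t)$. Let $\cL_N$ be the generator of the nonlinear system under the feedback $\kappa_N$. By (\ref{small}) its drift and noise coefficients differ from those of $\cL$ by at most $CN^{-11}\nu$. So (\ref{super}) and (\ref{Wsize}) give $(\partial_t+\cL_N)W\le-W$. Since $U_N$ is a critical point of $\cH$,
\[
(\partial_t+\cL_N)\pi_N+l(t,x,\kappa_N)\le(\partial_t+\cL)v_N+\cN(v_N)+C|\kappa_N-U_N|^2\le W .
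\]
Hence $\bar\psi=\pi_N+e^{\eps N^2/2}W$ satisfies $(\partial_t+\cL_N)\bar\psi+l\le0$. At $t=T$ we have $\bar\psi\ge\pi_T$. On $|x|=r_N(t)$ we have $\bar\psi\ge\half x'Px+\half\nu^2$, which by (\ref{up}) exceeds the cost of the linear feedback. Ito's formula and (\ref{lowb}) now give
\[
\pi_N-W\le\pi\le J(t,x,u_N)\le\pi_N+e^{\eps N^2/2}W\qquad\mbox{for }|x|\le r_N(t).
\]
By (\ref{Wsize}) this proves the theorem for such $x$.

If $r_N(t)<|x|\le1$ then $u_N$ is the linear feedback, so $0\le\pi\le J(t,x,u_N)\le C|x|^2$. Also $q\le|x|/r_N(t)$. By Lemma \ref{series} both errors are therefore at most $C|x|^2(|x|/r_N(t))^{N-1}$, which is within the stated bound.
\end{proof}

\section{Escape from the Origin}

Both lower bounds come from the small probability that the noise carries the state far from the origin. We need to estimate it for nearly optimal trajectories, about which we will know only the following. Fix a constant $c_2$. We call a solution of (\ref{pert}) {\it nearly linear} if for every stopping time $\theta$,
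\begin{equation}\label{nl}
\E\Big[\int_\theta^T|e|^2ds\ \Big|\ \cF_\theta\Big]\le c_2|X(\theta)|^{9/4}\qquad\mbox{on }\{|X(\theta)|\le\rho_0\}.
\end{equation}
In this section $X$ is nearly linear, $\theta$ is a stopping time, and conditional probabilities are given $\cF_\theta$. No constant depends on $X$ except through $c_2$ and $\rho_0$.

A single mean square bound says nothing about very rare events. But (\ref{nl}) holds at every stopping time, and it can be iterated as in the John-Nirenberg inequality.

\begin{lemma}\label{shadow}
Given $M>1$ and $0<\eta<1$ there is a $c>0$ with the following property. If $0<|X(\theta)|\le c$ then, outside an event of conditional probability at most $\exp(-c|X(\theta)|^{-1/8})$,
\[
|X(s)-\Phi(s,\theta)X(\theta)|\le\eta|X(\theta)|
\]
for as long as $\Phi(\cdot,\theta)$ and its inverse stay bounded by $M$.
\end{lemma}

\begin{proof}
Let $\varrho=|X(\theta)|$ and $Z(s)=\Phi(s,\theta)^{-1}X(s)-X(\theta)$. Then
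\[
dZ=\Phi^{-1}\Big(\big(e_0-\sum_kB_ke_k\big)\,ds+\sum_ke_k\,dw_k\Big).
\]
Stop $Z$ when the bound on $\Phi^{\pm1}$ fails or when $|Z|=\eta\varrho/M$. Until then $|X|\le2M\varrho\le\rho_0$. By (\ref{nl}) and the inequalities of Doob and Chebyshev, there is a $C$ such that after any stopping time the stopped process moves a further distance $C\varrho^{9/8}$ with conditional probability at most $1/2$. To reach $\eta\varrho/M$ it must do this $\lfloor\eta\varrho^{-1/8}/(CM)\rfloor$ times in succession.
\end{proof}

Next we make the noise imitate a fast growing solution of the switched system.

\begin{lemma}\label{step}
Let $0<\delta<1$, $a<T$ and $\sigma(a)>0$. There are a nonempty open cone $\cK$, a seminorm $|\cdot|_+$ comparable to $|\cdot|$ on $\cK$, a time $b>a$ and positive numbers $\tau,\mu_0,\rho$ such that the following hold.
\begin{itemize}
\item[(i)] Suppose $X(\theta)\in\cK$ and $|X(\theta)|\le\rho$. Let $\mu$ be $\cF_\theta$ measurable with $\mu_0\le\mu\le|X(\theta)|^{-1/9}$ and $[\theta,\theta+\tau/\mu]\subset[a,b]$. Then with conditional probability at least $\frac18e^{-\mu\tau/2}$,
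\[
X(\theta+\tau/\mu)\in\cK,\qquad|X(\theta+\tau/\mu)|_+\ge e^{(1-\delta)\sigma(a)\tau}|X(\theta)|_+ .
\]
If the $B_k$ are constant we may take $b=T$.
\item[(ii)] Suppose (\ref{lin}) is irreducible and $s_0<a$. There are times $a^*>a$ arbitrarily close to $a$, each with a constant $c>0$, such that if $\theta\le s_0$ and $0<|X(\theta)|\le c$ then with conditional probability at least $c$,
\[
X(a^*)\in\cK,\qquad|X(a^*)|\ge c|X(\theta)| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
By the theorem of Berger and Wang \cite{BW92}, the joint spectral radius of a bounded set of matrices is the supremum over $j$ of the $j$th roots of the spectral radii of its products of length $j$. So for the switched system frozen at $a$ there are $\tau$ and $h$ such that $Y=Y_h(\tau)$ has spectral radius greater than $\lambda_0=e^{(1-\delta)\sigma(a)\tau}$.

Split $\RR^n$ into the invariant subspace of $Y$ for the eigenvalues of largest modulus and its invariant complement. Suitable norms of the two components give seminorms with
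\[
|Yx|_+\ge\lambda_+|x|_+,\qquad|Yx|_-\le\lambda_-|x|_-,\qquad\lambda_+>\max(\lambda_-,\lambda_0).
\]
Let $\cK=\{|x|_-<|x|_+\}$. For some $0<\eta<1$,
\begin{equation}\label{cone}
x\in\cK,\quad|y-Yx|\le2\eta|x|\qquad\Longrightarrow\qquad y\in\cK,\quad|y|_+\ge\lambda_0|x|_+ .
\end{equation}

Consider an interval $[s,s+\tau/\mu]\subset[a,b]$. Let ${\mathbb Q}$ be the Girsanov measure that gives $w$ the drift $\mu h(\mu(\cdot-s))$ on it. Then $\log(d\PP/d{\mathbb Q})$ is Gaussian under ${\mathbb Q}$ with mean at least $-\mu\tau/2$. So $d\PP/d{\mathbb Q}\ge e^{-\mu\tau/2}$ with ${\mathbb Q}$ probability at least $1/2$.

Stretch the interval to $[0,\tau]$. Under ${\mathbb Q}$ the matrix $\Phi(\cdot,s)$ then solves a linear equation with drift matrix $\sum h_kB_k+A/\mu$ and noise matrices $\mu^{-1/2}B_k$. If $\mu\ge\mu_0$ is large and the $B_k$ vary little on $[a,b]$, it is uniformly close to $Y_h$ with ${\mathbb Q}$ probability at least $3/4$. Hence, with $\PP$ probability at least $\frac14e^{-\mu\tau/2}$,
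\begin{equation}\label{tube}
\|\Phi(s+\tau/\mu,s)-Y\|\le\eta
\end{equation}
and $\Phi^{\pm1}$ stay below a fixed bound $M$ on the way. By the strong Markov property this also holds conditionally with $s=\theta$. If $\rho$ is small and $\mu\le|X(\theta)|^{-1/9}$, the exceptional event of Lemma \ref{shadow} has conditional probability at most $\frac18e^{-\mu\tau/2}$. Now (\ref{cone}) gives (i).

For (ii), irreducibility shows that $|\Phi(a,s)y|_+>0$ with positive probability for each $s\le s_0$ and each unit vector $y$. The probability that $\Phi(a,s)y$ lies in an open set is lower semicontinuous in $(s,y)$. So by compactness there is a $c>0$ such that $\Phi(a,s)y$ lies in $\{|x|_+\ge c,\ |x|\le1/c\}$ with probability at least $c$ for all these $(s,y)$.

Some power $Y^j$ maps this compact set into $\cK$. Let $a^*=a+j\tau/\mu$ with $\mu$ fixed and large. By the argument for (\ref{tube}), with $h$ repeated $j$ times, $\Phi(a^*,a)$ is as close to $Y^j$ as we please with positive probability. By independence $\Phi(a^*,s)y$ lies in a fixed compact subset of $\cK$ with probability bounded below uniformly in $(s,y)$. This remains true if we also require $\|\Phi(\cdot,s)^{\pm1}\|\le M$ with $M$ large. Lemma \ref{shadow} with a small $\eta$ completes the proof.
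\end{proof}

\begin{lemma}\label{escape}
Assume (H), let $\Sigma(t)>0$ and let $\eps>0$. There are $T_0<T$, $\rho_1>0$ and a nonempty open cone $\cO$ such that, for all sufficiently small $x\in\cO$, every nearly linear process with $X(t)=x$ satisfies
\[
\PP\Big\{\max_{t\le s\le T_0}|X(s)|\ge\rho_1\Big\}\ge\exp\Big(-(1+\eps)\frac{L^2}{2\Sigma(t)}\Big).
\]
In the irreducible case $\cO=\RR^n\setminus\{0\}$.
\end{lemma}

\begin{proof}
Fix $\delta>0$ with $(1-\delta)^{-3}<1+\eps$. Suppose first that (\ref{lin}) is irreducible. Lemma \ref{step} stays true when $b$ is decreased, so its intervals form a Vitali cover of $\{s\in(t,T):\sigma(s)>0\}$. Since $\sigma$ is continuous we can choose finitely many disjoint ones $[a_i,b_i]\subset(t,T)$, in increasing order, with
\[
\sum_i\sigma_i^2(b_i-a_i)>(1-\delta)\Sigma(t),\qquad\sigma_i=\sigma(a_i).
\]
Let $\cK_i,\tau_i$ be the corresponding cones and periods, and let $T_0$ be the last $b_i$. Choose $a_i^*$ by part (ii) with $s_0=b_{i-1}$, where $b_0=t$. Take $a_i^*$ so close to $a_i$ that there are lengths $0<\ell_i<b_i-a_i^*$ with
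\[
\Sigma_0=\sum_i\sigma_i^2\ell_i>(1-\delta)\Sigma(t).
\]
If instead the $B_k$ are constant, we use a single interval with $a_1=a_1^*=t$ and $b_1<T$. We then take $\cO=\cK_1$ and do not need part (ii).

Let $\lambda$ be large and $\mu_i=\lambda\sigma_i$. For each $i$ in turn we require the event in (ii), which puts $X(a_i^*)$ in $\cK_i$. We then require $\lfloor\mu_i\ell_i/\tau_i\rfloor$ consecutive events of type (i), each with
\[
\mu=\min\big(\mu_i,\ |X(\theta)|^{-1/9}\big),
\]
where $\theta$ is the time at which that step begins. We stop as soon as a step ends with $|X|\ge\rho_1$. If $\rho_1$ is small then the conditions on $|X(\theta)|$ and $\mu$ in Lemma \ref{step} hold at each step.

We must check that the steps fit into $[a_i^*,b_i]$. A step lasts at most $\tau_i/\mu_i+\tau_i|X(\theta)|^{1/9}$. The starting values $|X(\theta)|_+$ grow at least geometrically and are below $C\rho_1$. So the total duration, up to and including any attempted step, is at most $\ell_i+C\rho_1^{1/9}$. This is less than $b_i-a_i^*$ for small $\rho_1$, independently of $\lambda$.

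If all the required events occur without an early stop, then at the end $|X|\ge c|x|e^{(1-\delta)\lambda\Sigma_0}$. This exceeds $\rho_1$ if we take $\lambda=(L+C)/((1-\delta)\Sigma_0)$. By successive conditioning, the probability of reaching $\rho_1$ is at least
\[
c\prod_i\Big(\frac18e^{-\mu_i\tau_i/2}\Big)^{\mu_i\ell_i/\tau_i}\ge\exp\big(-\half\lambda^2\Sigma_0-C\lambda\big).
\]
Finally $\lambda^2\Sigma_0\le(L+C)^2/((1-\delta)^3\Sigma(t))$.
\end{proof}

\section{Divergence and the Limit of Local Methods}

\begin{proof}[Proof of Theorem \ref{T2}]
When the perturbations are cut off away from the origin, the new data satisfy our assumptions. So Theorem \ref{T1} gives the upper bound. For the lower bound we look for one coefficient in $(\alpha,\beta)$ in which nothing cancels.

The perturbation adds $-\beta|x|^2x'\nabla v$ to (\ref{veq}) and $\alpha|x|^4$ to the terminal condition. By (\ref{deg}) and induction, $\pi^{[d]}$ is a polynomial in $(\alpha,\beta)$ of degree at most $(d-2)/2$. Call the part of degree exactly $(d-2)/2$ its top part. The only monomials of the original $\cN$ that contribute to the top part have $i=0$. They have $j\ge2$ factors, each taken from an earlier top part. By induction every top part is divisible by $\alpha$, so these monomials contribute multiples of $\alpha^2$.

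Let $p_j(t,x)$ be the coefficient of $\alpha(-\beta)^j$ in $\pi^{[d]}$, where $d=2j+4$. It follows that $p_0=\E|\bar X(T)|^4$ and
\[
(\partial_t+\cL)p_j+(2j+2)|x|^2p_{j-1}=0,\qquad p_j(T,x)=0\qquad(j\ge1).
\]
Hence
\[
p_j(t,x)=2^j(j+1)\,\E\Big[\,|\bar X(T)|^4\Big(\int_t^T|\bar X(s)|^2ds\Big)^j\,\Big].
\]

Fix $t$ with $\Sigma=\Sigma(t)>0$ and fix $\eps>0$. Lemma \ref{escape} applies to $\bar X$, for which $e=0$. Start $\bar X$ at a unit vector $y\in\cO$ and let $L$ be large. By linearity $|\bar X|$ reaches $\rho_1e^L$ by time $T_0$ with probability at least $\exp(-(1+\eps)L^2/(2\Sigma))$. With conditional probability at least $1/2$ it then stays above $ce^L$ until $T$. Taking $L=\Sigma d$ we get
\[
p_j(t,y)\ge\exp\big(\half(1-\eps)\Sigma d^2-Cd\big).
\]

Now regard $\pi^{[d]}(t,\cdot)$ as a polynomial in $(\alpha,\beta,x)$ of degree at most $2d$. Let $M_d$ be its maximum modulus on a cube $V\supset[-1,1]^{n+2}$. The coefficients of a polynomial of degree at most $d$ in $(\alpha,\beta)$ are at most $C^d$ times its maximum modulus on $[-1,1]^2$. So $M_d\ge C^{-d}p_j(t,y)$. Since $\eps$ was arbitrary, $\liminf d^{-2}\log M_d\ge\Sigma/2$ along even $d$.

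The inequality of Brudnyi and Ganzburg \cite{BG73} states that
\[
\sup_V|p|\le\big(4k\,|V|/|V_0|\big)^{\deg p}\,\sup_{V_0}|p|
\]
for a polynomial $p$, a convex body $V\subset\RR^k$ and a subset $V_0$ of positive measure. So the part of $V$ where $|\pi^{[d]}|\le d^{-4d}M_d$ has measure at most $Cd^{-2}$. By the Borel-Cantelli lemma, almost every $(\alpha,\beta,x)$ lies in only finitely many of these sets. Fubini's theorem in $t$ and $x$ completes the proof.
\end{proof}

For Theorem \ref{T3} we penalize distant states. A large penalty could make the optimal controller avoid them altogether. We choose one that is small enough to keep the trajectories nearly linear, yet larger than the error in Lemma \ref{rough}.

\medskip
\begin{proof}[Proof of Theorem \ref{T3}]
Let $\rho>0$ be small. Let $g(x)$ be smooth with values in $[0,(\rho/4)^{9/4}]$, equal to $0$ for $|x|\le\rho/4$ and to $(\rho/4)^{9/4}$ for $|x|\ge\rho/2$. Then $g\le|x|^{9/4}$. With $u_1$ the first component of $u$, define
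\[
l^+=l+2g(x)\sin^2(u_1/\rho^2),\qquad l^-=l+2g(x)\cos^2(u_1/\rho^2).
\]
So $\tilde l=l+g$, and we denote the corresponding cost by $\tilde J$. Let $\Lambda(s,y)$ be the value of $\tilde J$ for the feedback $u=KX$ started at $(s,y)$. It is continuous, and by (\ref{up}),
\begin{equation}\label{Lam}
\Lambda(s,y)\le\half y'P(s)y+C|y|^{9/4}\qquad(|y|\le1),
\end{equation}
with $C$ independent of $\rho$.

Take any control with $\tilde J$ finite. Its conditional cost to go is a continuous process because the filtration is Brownian. At the first time that this process is at least $\Lambda(s,X(s))$, switch to the linear feedback. This does not increase $\tilde J$. After the switch the new cost to go equals $\Lambda$. Before the switch it is at most the old cost to go, which is below $\Lambda$. So in computing $\tilde\pi$ we may restrict to controls $u$ whose cost to go is at most $\Lambda(\theta,X(\theta))$ at every stopping time $\theta$.

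Since $l\le\tilde l$, the bounds (\ref{low}) and (\ref{Lam}) show that the trajectory of such a control is nearly linear, with $c_2$ independent of $\rho$. Let $T_0,\rho_1,\cO$ be given by Lemma \ref{escape} for $\eps/2$, and take $\rho\le\rho_1$. Let $\theta$ be the first time that $|X|=\rho$. For small $x\in\cO$,
\[
\PP\{\theta\le T_0\}\ge\phi(x)=\exp\big(-(1+\eps/2)L^2/(2\Sigma(t))\big).
\]

Choose $0<t_0\le T-T_0$ so that $\|\Phi(\cdot,\theta)-I\|\le1/4$ on $[\theta,\theta+t_0]$ with conditional probability at least $3/4$. By Lemma \ref{shadow}, for small $\rho$ we have $|X|\ge\rho/2$ on this interval with conditional probability at least $1/2$. So on $\{\theta\le T_0\}$, with $y=X(\theta)$, the cost to go for $\tilde l$ is at least
\[
\half y'P(\theta)y-C\rho^{7/3}+c\rho^{9/4}.
\]

Define controls $u^\pm$ by changing $u$ only on $\{\theta\le T_0\}$ and only after $\theta$. There we use $K(s)\Phi(s,\theta)y$, with its first component rounded to the nearest zero of $\sin(u_1/\rho^2)$ for $u^+$ and of $\cos(u_1/\rho^2)$ for $u^-$. The rounding error is at most $2\rho^2$, and the added penalty vanishes. By (\ref{up}) the cost to go of $u^\pm$ for $l^\pm$ is at most $\half y'P(\theta)y+C\rho^3$.

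None of these constants depends on $\rho$, and $9/4<7/3$. So we can fix $\rho$ so small that
\[
\tilde J(t,x,u)-\half\big(J^+(t,x,u^+)+J^-(t,x,u^-)\big)\ge c\rho^{9/4}\phi(x).
\]
Taking the infimum over $u$ gives
\[
\tilde\pi-\half(\pi^++\pi^-)\ge c\rho^{9/4}\phi(x).
\]
The left side is at most $\tilde\pi-\pi$, because $\pi^\pm\ge\pi$. For any control it is also at most the mean of $J^+-\pi^+$ and $J^--\pi^-$, because $\tilde\pi\le\half(J^++J^-)$. For small $x$ the factor $c\rho^{9/4}$ is absorbed in passing from $\eps/2$ to $\eps$.
\end{proof}

\section{Pendulum Example}

We close with the inverted pendulum of \cite{Kr18}, in which gravity, damping and torque each fluctuate by one percent,
\begin{align*}
dX_1={}&X_2\,ds,\\
dX_2={}&(8.7\sin X_1-0.1X_2-0.05X_2^3+u)\,ds\\
&+0.087\sin X_1\,dw_1-0.01(0.1X_2+0.05X_2^3)\,dw_2+0.01u\,dw_3 .
\end{align*}
We use a finite horizon, $l=\half(|x|^2+u^2)$ and a nonnegative quadratic terminal cost. We saturate the cubic damping at high speed to make the dynamics Lipschitz, which does not change the series. With $K=[K_1\ K_2]$,
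\[
B_1=\begin{bmatrix}0&0\\0.087&0\end{bmatrix},\qquad
B_2=\begin{bmatrix}0&0\\0&-0.001\end{bmatrix},\qquad
B_3=0.01\begin{bmatrix}0&0\\K_1(t)&K_2(t)\end{bmatrix}.
\]
The switched system keeps $x_1$ constant, so its growth rate is set by the lower right entries,
\[
\sigma(t)^2=10^{-6}+10^{-4}K_2(t)^2 .
\]
The only line invariant under $B_1$ is $x_1=0$. No nonzero solution of (\ref{lin}) stays on it, because $d\bar X_1=\bar X_2\,ds$. By Lemma \ref{irr} the linearization is irreducible, and all three theorems apply for every $t<T$.

If $P_T$ is the stationary solution of SDRE then the gain is constant, and \cite{Kr18} reports $K_2=-5.8941$. This gives $\Sigma(t)\approx0.0035\,(T-t)$. For a horizon of ten seconds our rule truncates the cost near degree $29\log(1/|x|)$. The theorems are asymptotic and give no numerical error bound at a particular state. But this value suggests why divergence need not be visible in computations of low degree with weak noise. The truncation degree is inversely proportional to $\sigma^2(T-t)$, so it falls quickly as the noise or the horizon grows.

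\end{document}
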